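# Functional classification with an unlabeled validation set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a pair $(X,Y)$, where $X$ lies in a separable Hilbert space and $Y$ is a binary label. Biau, Bunea, and Wegkamp (2005) obtained a universally consistent classifier by applying the $k$-nearest neighbor rule to the first $d$ Fourier coefficients, with $d$ and $k$ chosen by counting errors on a validation set. We ask what these two parameters need to know about the data. We prove that they need no labels: universal consistency follows from a criterion that only asks the training points to be consulted equally often. On the other hand, $d$ cannot be fixed in advance. However slowly $d_n\to\infty$, there is a noiseless problem on which the error tends to one, simultaneously for all $d\ge d_n$ and all $k$ that are negligible relative to the sample size. Without labels, $k$ cannot be fixed in advance either. It must fluctuate over unboundedly many orders of magnitude, even if the distribution of $X$ is known.

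*Key words and phrases.* Functional data, nearest neighbor rule, unlabeled data, hubs, universal consistency.

## 1. Introduction

In functional classification, a label $Y\in\{0,1\}$ is to be predicted from an observation $X$ in an infinite dimensional separable Hilbert space $\mathcal X$. A classifier $\phi$ has error probability $L(\phi)=\mathbb P\{\phi(X)\ne Y\}$, and the smallest attainable value is the Bayes error $L^*$. A rule $\phi_n$, built from independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)$, is universally consistent if $\mathbb EL(\phi_n)\to L^*$ for every distribution. Here $L(\phi_n)$ is computed conditionally on the data.

In $\mathbb R^d$, the $k$-nearest neighbor rule has this property without tuning: by Stone (1977), any $k\to\infty$ with $k/n\to0$ will do. In $\mathcal X$ it does not. Cérou and Guyader (2006) and Collins, Kumari, and Pestov (2020) give counterexamples based on a construction of Preiss (1979), and Pestov (2026) completes the description of the complete separable metric spaces in which the rule is universally consistent. Biau, Bunea, and Wegkamp (2005) avoid the obstruction by filtering. They keep $d$ coefficients of each observation and select $d$ and $k$ by minimizing a penalized validation error. Fromont and Tuleau (2006) study smaller penalties in the same criterion.

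Unlike Stone's theorem, these results use labels to tune the rule. Is this necessary? One might expect that a slowly growing $d_n$ and Stone's $k_n$ would suffice. The counterexamples above do not decide the matter, since they concern one fixed metric, whereas every filtered rule operates in a Euclidean space.

We answer the question completely. Each parameter may be fixed in advance as a function of $n$, chosen from the $X_i$ alone, or chosen from all the data, with randomization allowed in the last two cases. Table 1 records when a universally consistent choice exists.

| | $k$ fixed in advance | $k$ from the $X_i$ | $k$ from all the data |
|---|:-:|:-:|:-:|
| $d$ fixed in advance | no | no | no |
| $d$ from the $X_i$ | no | yes | yes |
| $d$ from all the data | yes | yes | yes |

TABLE 1. Existence of a universally consistent filtered nearest neighbor rule.

The last row is due to Biau, Bunea, and Wegkamp (2005), whose proof applies unchanged when $k$ is restricted to one of Stone's sequences. To our knowledge, the first two rows are new.

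Other rules are known to be universally consistent in $\mathcal X$ without labeled tuning. Pestov (2013) maps the data to the line by a Borel isomorphism, and Györfi and Weiss (2021) vote in the Voronoi cells of an unlabeled sample. Our question concerns the ordinary Euclidean nearest neighbors of the coefficient vectors.

The work closest to our positive result is Györfi, Pestov, Walk, and Weiss (2026). They study the density of a randomly selected neighbor with respect to the law of $X$, and prove consistency of nearest neighbor regression when its $L_p$ norms are assumed bounded. Points that are selected unusually often are called hubs by Radovanović, Nanopoulos, and Ivanović (2010), and Flexer and Schnitzer (2015) use them as an empirical guide for choosing a norm without labels. We show that, after filtering, a suitable average over $k$ removes the hubs of *every* distribution, and that unlabeled data can find this average.

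Section 2 describes the selection procedure and states its consistency. Sections 3 and 4 give the negative results for $d$ and for $k$. The proofs are in Section 5.

## 2. Consistent classification without validation labels

Fix a complete orthonormal system $\{\psi_j\}_{j\ge1}$ of $\mathcal X$. Let $x^{(d)}\in\mathbb R^d$ consist of the first $d$ coefficients of $x$, and write $\|x\|_d$ and $\langle x,y\rangle_d$ for the Euclidean norm and inner product of these vectors. Let $\mu$ be the law of $X$ and $\eta(x)=\mathbb P\{Y=1\mid X=x\}$. The training set consists of the first $\ell=\ell_n$ pairs. The validation set consists of the remaining $m=n-\ell$ observations $X_{\ell+1},\dots,X_n$, whose labels need not be available.

Given $x$ and $d$, let $N_i^<$ and $N_i^=$ count the $j\le\ell$ for which $\|X_j-x\|_d$ is less than, and equal to, $\|X_i-x\|_d$. For $1\le k\le\ell$, put
$$
W_i^{k,d}(x)=\frac1k\min\Big\{1,\frac{(k-N_i^<)_+}{N_i^=}\Big\},\qquad
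\eta_{\ell,k,d}(x)=\sum_{i=1}^\ell W_i^{k,d}(x)Y_i,
$$
and $\phi_{\ell,k,d}=\mathbf 1_{\{\eta_{\ell,k,d}>1/2\}}$. The weights sum to one and are at most $1/k$. This is the classifier of Biau, Bunea, and Wegkamp (2005), with tied points sharing their weight as in Stone (1977).

Define the *load* of the $i$-th training point by
$$
H_i^{k,d}=\frac{\ell}{m}\sum_{j=\ell+1}^n W_i^{k,d}(X_j).
$$
It measures how often the validation points consult $X_i$, and its average over $i$ is one. Let $\mathcal P_d$ be the set of probability vectors $p$ on the integers $k$ with $\sqrt\ell\le k\le\ell/d$. We consider only those $d$ for which such integers exist. For $p\in\mathcal P_d$, set
$$
\Gamma_n(p,d)=\frac1\ell\sum_{i=1}^\ell\Big|\sum_k p_kH_i^{k,d}-1\Big|.
$$
The procedure has two steps.

- Choose, measurably,
$$
(\hat d,\hat p)\in\operatorname*{argmin}_{d,\ p\in\mathcal P_d}\Big[\Gamma_n(p,d)+\frac1d\Big].\tag{1}
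$$
- Draw $\hat k$ from $\hat p$, and use $\hat\phi_n=\phi_{\ell,\hat k,\hat d}$.

For each $d$, the minimization over $p$ is a linear program. No label, from either set, enters (1). Note that the penalty favors *large* dimensions, which are held in check only by the imbalance of the loads. If randomization is unwelcome, one can use instead the weighted nearest neighbor rule $\bar\phi_n=\phi_{\ell,\hat p,\hat d}$, where
$$
\phi_{\ell,p,d}=\mathbf 1_{\{\sum_kp_k\eta_{\ell,k,d}>1/2\}}.
$$

The first lemma shows that balanced loads control the error, whatever the labels are.

**Lemma 1.** *For every distribution of $(X,Y)$ there are numbers $\omega_d\to0$ and nonnegative random variables $R_\ell$, $R_n'$ such that, for all $d$ and $p\in\mathcal P_d$,*
$$
\sum_kp_k\int|\eta_{\ell,k,d}-\eta|\,d\mu\le\omega_d+\Gamma_n(p,d)+R_\ell+R_n'.\tag{2}
$$
*Here $R_\ell\to0$ almost surely as $\ell\to\infty$, and $\mathbb P\{R_n'>\delta\}\le\ell^2e^{-2m\delta^2}$ for all $\delta>0$.*

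We use the same conditions on the split as Biau, Bunea, and Wegkamp (2005):
$$
\ell\to\infty,\qquad \frac{\log\ell}{m}\to0,\tag{3}
$$
and, for almost sure statements,
$$
\sum_{n}\ell\, e^{-m\delta^2/2}<\infty\quad\text{for all }\delta>0.\tag{4}
$$
The second lemma shows that balance can always be achieved.

**Lemma 2.** *Fix $d$. Under (3), $\min_{p\in\mathcal P_d}\Gamma_n(p,d)\to0$ in probability. If (4) also holds, the convergence is almost sure.*

The reason is that the population loads converge *weakly* to one as $k/\ell\to0$. They need not converge in norm, but suitable convex combinations of them do.

**Theorem 3.** *Under (3), for every distribution of $(X,Y)$,*
$$
\mathbb EL(\hat\phi_n)\to L^*\qquad\text{and}\qquad\mathbb EL(\bar\phi_n)\to L^*.
$$
*If (4) also holds, then $L(\bar\phi_n)\to L^*$ almost surely.*

The almost sure statement does not require the coefficient vectors to have densities. We make no claim about rates or finite sample performance.

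## 3. The dimension cannot be fixed in advance

From here on we assume only that $\ell\to\infty$, so $\ell=n$ is allowed.

**Theorem 4.** *Let $d_n\to\infty$ be any deterministic sequence.*

(i) *There is a compactly supported distribution with $L^*=0$ such that, for all integers $k_n\ge1$ with $k_n/\ell\to0$,*
$$
\inf_{d\ge d_n}\ \min_{1\le k\le k_n}L(\phi_{\ell,k,d})\to1\quad\text{in probability}.
$$
*The same holds for the infimum of $L(\phi_{\ell,p,d})$ over $d\ge d_n$ and all probability vectors $p$ on $\{1,\dots,k_n\}$.*

(ii) *There is a compactly supported distribution with $L^*=0$ such that*
$$
\liminf_{n\to\infty}\ \mathbb E\inf_{d\ge d_n}\ \min_{1\le k\le\ell}L(\phi_{\ell,k,d})>0.
$$

Thus even an oracle for $k$ cannot rescue a prescribed dimension. Moreover, the procedure of Biau, Bunea, and Wegkamp (2005) loses universal consistency if its search is restricted to, say, $d\ge\log\log\log n$.

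Loss of information plays no part in this failure. In example (i), the first coefficient of $X$ determines $Y$, so Stone's theorem gives error tending to zero in every fixed dimension.

A sequence $d_n$ that does not tend to infinity fails for an elementary reason, given at the start of the proof of Theorem 5. This completes the first row of Table 1.

## 4. The number of neighbors must fluctuate

Call a selection $(\hat d,\hat k)$ *label-free* if it is a function of $X_1,\dots,X_n$ and of auxiliary random variables independent of the data. The function may depend on $\mu$. The next result shows that the randomness of $\hat k$ in Section 2 cannot be avoided.

**Theorem 5.** *There is a compactly supported probability measure $\mu$ on $\mathcal X$ with the following property. Suppose that a label-free selection satisfies $\mathbb EL(\phi_{\ell,\hat k,\hat d})\to0$ whenever $X$ has law $\mu$ and $Y$ is a Borel function of $X$. Then, for every $C\ge1$,*
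$$
\sup_{k\ge1}\ \mathbb P\{k\le\hat k\le Ck\}\to0.
$$

For example, take $k=\lceil\sqrt\ell\rceil$ and choose $d$ from the proportion of variance explained, with any threshold depending on $n$. This rule is not universally consistent, and no other label-free choice of $d$ repairs it. Nor does any deterministic sequence $(d_n,k_n)$ work for all labelings of this $\mu$, even if it is designed with full knowledge of $\mu$.

The proofs of Theorems 4 and 5 apply equally when distance ties are broken by indices.

## 5. Proofs

Besides Hoeffding's inequality, we use the following standard facts.

(a) For measurable $\tilde\eta$, one has $L(\mathbf 1_{\{\tilde\eta>1/2\}})-L^*\le2\int|\tilde\eta-\eta|\,d\mu$ [Devroye, Györfi, and Lugosi (1996, Theorem 2.2)].

(b) If $\nu$ is a probability measure on $\mathbb R^d$ and $f$ is bounded and Borel, then for $\nu$-almost every $x$ the $\nu$-average of $f$ over the closed ball of center $x$ and radius $r$ tends to $f(x)$ as $r\downarrow0$ [Mattila (1995, Corollary 2.14)]. The same follows for open balls, which are increasing unions of closed ones.

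(c) If a sequence converges weakly in a Banach space, then its limit is a norm limit of finite convex combinations of its terms [Mazur's lemma; Rudin (1991, Theorem 3.13)].

(d) Empirical measures on $\mathbb R^d$ converge almost surely, uniformly over open and closed balls [Devroye, Györfi, and Lugosi (1996, Chapters 12 and 13)].

(e) A binomial variable $B$ with mean $\lambda$ satisfies Chernoff's bounds $\mathbb P\{B\le\lambda/2\}\le e^{-\lambda/8}$ and $\mathbb P\{B\ge t\}\le(e\lambda/t)^t$ for $t>0$.

### 5.1. The positive result

**Proof of Theorem 3.** For each fixed $d$ and all large $n$,
$$
\Gamma_n(\hat p,\hat d)+1/\hat d\le\min_{p\in\mathcal P_d}\Gamma_n(p,d)+1/d.
$$
Since $d$ is arbitrary, Lemma 2 gives $\Gamma_n(\hat p,\hat d)\to0$ and $\hat d\to\infty$ in probability. By Lemma 1, the bounded variable
$$
V_n=\sum_k\hat p_k\int|\eta_{\ell,k,\hat d}-\eta|\,d\mu
$$
tends to zero in probability. Under (4), the series $\sum_n\ell^2e^{-2m\delta^2}$ converges for every $\delta>0$, and all these limits hold almost surely. Finally, (a) gives $\mathbb EL(\hat\phi_n)-L^*\le2\mathbb EV_n$ and, by the triangle inequality, $L(\bar\phi_n)-L^*\le2V_n$. □

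**Proof of Lemma 1.** Take $\omega_1=\omega_2=1$ and assume $d\ge3$. Let $\eta_d(x)=\mathbb E[Y\mid X^{(d)}=x^{(d)}]$. By martingale convergence, $\eta_d\to\eta$ in $L_1(\mu)$, as in Lemma 5 of Biau, Bunea, and Wegkamp (2005). Hence $\eta$ is an $L_1(\mu)$ limit of $[0,1]$-valued Lipschitz functions of finitely many coefficients.

Let $\varrho_d(x)$ be the least radius of a closed ball of $\mathcal X$ centered at $x$ with mass at least $2/d$. Then $\varrho_d\to0$ on the support of $\mu$, which has full measure. By a diagonal argument, there are functions $g_d:\mathcal X\to[0,1]$ and constants $C_d$ with $|g_d(x)-g_d(y)|\le C_d\|x-y\|_d$ and
$$
\omega_d:=2\int|\eta-g_d|\,d\mu+\int\min(1,C_d\varrho_d)\,d\mu\to0.
$$
Put $\tilde g_d=|\eta_d-g_d|$. Jensen's inequality gives $\int\tilde g_d\,d\mu\le\int|\eta-g_d|\,d\mu$. Writing $W_i=W_i^{k,d}(x)$, we have
$$
\begin{aligned}
|\eta_{\ell,k,d}(x)-\eta(x)|\le{}&\Big|\sum_iW_i\big(Y_i-\eta_d(X_i)\big)\Big|+\sum_iW_i|g_d(X_i)-g_d(x)|\\
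&+\sum_iW_i\tilde g_d(X_i)+|g_d(x)-\eta(x)|.
\end{aligned}\tag{5}
$$
There are at most $\ell^2$ pairs $(k,d)$ to consider, and each satisfies $d\le\sqrt\ell\le k\le\ell/d$.

Fix $x,k,d$. Given $X_1^{(d)},\dots,X_\ell^{(d)}$, the labels are independent with means $\eta_d(X_i)$, and $\sum_iW_i^2\le\ell^{-1/2}$. So the first term in (5) exceeds $\ell^{-1/8}$ with probability at most $2e^{-2\ell^{1/4}}$.

By (e), the ball of radius $\varrho_d(x)$ about $x$ contains at least $\ell/d\ge k$ training points, except with probability at most $e^{-\sqrt\ell/4}$. When it does, every point with positive weight satisfies $\|X_i-x\|_d\le\varrho_d(x)$, and the second term is at most $\min(1,C_d\varrho_d(x))$.

Let $B_\ell$ be the random set of $x$ at which one of these two bounds fails for some $(k,d)$. Then $\sum_\ell\mathbb E\mu(B_\ell)<\infty$, so $\mu(B_\ell)\to0$ almost surely.

Call the third term $F_{k,d}(x)$, and set
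$$
R_n'=\max_{k,d}\Big(\int F_{k,d}\,d\mu-\frac1m\sum_{j>\ell}F_{k,d}(X_j)\Big)_+.
$$
Since $0\le F_{k,d}\le1$, Hoeffding's inequality, applied conditionally on the training set, gives the stated tail bound. Moreover,
$$
\sum_kp_k\frac1m\sum_{j>\ell}F_{k,d}(X_j)=\frac1\ell\sum_i\Big(\sum_kp_kH_i^{k,d}\Big)\tilde g_d(X_i)\le\Gamma_n(p,d)+\frac1\ell\sum_i\tilde g_d(X_i).
$$
Integrating (5) and averaging over $k$ now gives (2), with
$$
R_\ell=\ell^{-1/8}+2\mu(B_\ell)+\max_{3\le d\le\ell}\Big|\frac1\ell\sum_i\tilde g_d(X_i)-\int\tilde g_d\,d\mu\Big|.
$$
The maximum tends to zero almost surely by Hoeffding's inequality and the Borel–Cantelli lemma. □

**Proof of Lemma 2.** We work in $\mathbb R^d$ and write $X_i$ for $X_i^{(d)}$. Let $\nu$ be its law, and $\nu_\ell$ the empirical measure of the training points. Let $B(x,r)$ and $\bar B(x,r)$ denote open and closed balls. For $0<\alpha<1$, define
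$$
K^\nu_\alpha(x,y)=\int_0^1\mathbf 1\big\{(1-u)\,\nu(B(x,\|x-y\|))+u\,\nu(\bar B(x,\|x-y\|))\le\alpha\big\}\,du.
$$
For $k<\ell$ we then have $kW_i^{k,d}(x)=K^{\nu_\ell}_{k/\ell}(x,X_i)$.

Let $r=\sup\{t:\nu(B(x,t))\le\alpha\}$, so that $\nu(B(x,r))\le\alpha\le\nu(\bar B(x,r))$. The function $K_\alpha^\nu(x,\cdot)$ equals one inside the sphere of radius $r$ and zero outside. On the sphere it is a constant $c\in[0,1]$, which equals $\alpha-\nu(B(x,r))$ divided by the mass of the sphere when that mass is positive. Thus
$$
K^\nu_\alpha(x,\cdot)=(1-c)\mathbf 1_{B(x,r)}+c\,\mathbf 1_{\bar B(x,r)},\qquad\int K^\nu_\alpha(x,y)\,\nu(dy)=\alpha.\tag{6}
$$

Put $h_\alpha(y)=\alpha^{-1}\int K_\alpha^\nu(x,y)\,\nu(dx)$. For $x$ in the support of $\nu$, the radius $r$ tends to zero with $\alpha$. By (6), (b) and dominated convergence, every bounded Borel $f$ satisfies
$$
\int h_\alpha f\,d\nu=\int\Big[\frac1\alpha\int K^\nu_\alpha(x,y)f(y)\,\nu(dy)\Big]\nu(dx)\to\int f\,d\nu\qquad(\alpha\to0).
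$$
That is, $h_\alpha\to1$ weakly in $L_1(\nu)$. Fix $\varepsilon>0$. By (c), there is a finite convex combination $h=\sum_sq_sh_{\alpha_s}$, with all $\alpha_s<1/d$, such that $\int|h-1|\,d\nu\le\varepsilon$. Let $p$ place mass $q_s$ at $k_s=\lceil\alpha_s\ell\rceil$. Then $p\in\mathcal P_d$ for large $\ell$.

It remains to pass to the sample. Let $\Delta=1/\ell+\sup_B|\nu_\ell(B)-\nu(B)|$, the supremum being over open and closed balls. By (d), $\Delta\to0$ almost surely. For $\alpha=\alpha_s$, $k=k_s$ and small $\Delta$, both $K^{\nu_\ell}_{k/\ell}$ and $K^\nu_\alpha$ lie between $K^\nu_{\alpha-\Delta}$ and $K^\nu_{\alpha+\Delta}$. By (6), the $\nu_\ell$-integral of $K^\nu_{\alpha\pm\Delta}(x,\cdot)$ is within $\Delta$ of $\alpha\pm\Delta$. Therefore
$$
\sup_x\frac1\ell\sum_i\Big|\ell W_i^{k,d}(x)-\frac{K_\alpha^\nu(x,X_i)}\alpha\Big|\le\Big|\frac\ell k-\frac1\alpha\Big|+\frac{4\Delta}\alpha\to0\quad\text{almost surely}.
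$$
With $K=\sum_sq_sK^\nu_{\alpha_s}/\alpha_s$, it follows that, almost surely,
$$
\Gamma_n(p,d)\le o(1)+\max_{i\le\ell}\Big|\frac1m\sum_{j>\ell}K(X_j,X_i)-h(X_i)\Big|+\frac1\ell\sum_i|h(X_i)-1|.
$$
The last term converges almost surely to a limit at most $\varepsilon$. The kernel $K$ takes values in a fixed interval $[0,C]$, so the maximum exceeds $\varepsilon$ with probability at most $2\ell e^{-2m\varepsilon^2/C^2}$. This tends to zero under (3) and is summable under (4). Since $\varepsilon$ is arbitrary, the lemma follows. □

### 5.2. A distribution with hubs at every scale

Theorems 4 and 5 rest on one construction. As in Preiss (1979), rare points are placed closer to typical points than these are to each other. Here this must happen for all $k$ at once, and it must survive truncation at any sufficiently late coordinate.

*Blocks.* Put $D_0=1$ and $D_r=D_{r-1}+\binom{4^r}2$. Block $r$ consists of the coordinates $D_{r-1}+1,\dots,D_r$, indexed by the pairs $a<b$ in $\{1,\dots,4^r\}$. Let $u_r(a)$ have entry $+1$ at the pairs $(a,b)$, entry $-1$ at the pairs $(b,a)$, and zeros elsewhere. Then $\|u_r(a)\|^2<4^r$. For $a\ne a'$, the coordinatewise product of $u_r(a)$ and $u_r(a')$ is $-1$ in one place and zero elsewhere. Define $c_r>0$ recursively by $c_r^2=1+\sum_{i<r}4^ic_i^2$.

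*Stages.* At stage $j\ge1$, draw independently:

- an *order* $T\in\{0,\dots,j+1\}$, with $\mathbb P\{T\ge r\}=2^{-r}$ for $0\le r\le j+1$;
- variables $A_r$, uniform on $\{1,\dots,4^r\}$, for $1\le r\le j+1$;
- a *depth* $S\in\{1,\dots,M_j\}$, with $\mathbb P\{S=s\}=1/(s\Lambda_j)$, where $\Lambda_j=\sum_{s\le M_j}1/s$.

The integers $M_j$ are chosen below. Call $(T,A_1,\dots,A_{j+1})$ the *mark*, and let $b_j$ be the least probability of a mark. Assign distinct numbers $v_1\in[1/2,1]$ to the marks, and put
$$
v=v_1\psi_1+\sum_{r=T+1}^{j+1}c_ru_r(A_r),\qquad\rho_j=16c_{j+2}^2,\qquad Z_j=\rho_j^{-S}v.
$$
Then $\|v\|^2\le\rho_j/16$ and $\|Z_j\|\le1/16$. The first coefficient of $Z_j$ determines both the depth and the mark. Different stages are independent.

*The measure.* As $z,z',z''$ range over the values of $Z_j$ and $d$ over all dimensions, $\big|\|z-z'\|_d-\|z-z''\|_d\big|$ takes finitely many values. Let $\gamma_j\le1$ be the least positive one. Put $\delta_1=1$ and $\delta_{j+1}=\gamma_j\delta_j/2$. Let $\mu_0$ be the law of $\sum_j\delta_jZ_j$. It is carried by the compact set $Q$ of all sums $x=\sum_j\delta_jz_j$, which lies in the unit ball.

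The stages after $j$ change any distance by at most $\gamma_j\delta_j/8$. Hence, if $x,x',x''\in Q$ agree at all stages before $j$, then
$$
\|z_j-z_j'\|_d<\|z_j-z_j''\|_d\quad\Longrightarrow\quad\|x-x'\|_d<\|x-x''\|_d.\tag{7}
$$
Taking $x'=x$ and $d=1$ shows that the first coefficient of $x$ determines all its stages. Taking $z_j'=z_j$ shows that a point which agrees with $x$ for more initial stages is strictly closer to $x$, in every dimension.

*Scales.* Write $S_j(x)$ and $T_j(x)$ for the depth and order of $x$ at stage $j$. Let $P_j(x)$ be the $\mu_0$-mass of the points agreeing with $x$ at stages $1,\dots,j$, with $P_0=1$. Among the points agreeing with $x$ before stage $j$, let $e_j(x)$ be the mass of those with depth $S_j(x)$ at stage $j$, and $f_j(x)$ the mass of those with greater depth. Put
$$
G_j(\alpha)=\{x\in Q:\ 4^je_j(x)\le\alpha\le4^{-j}f_j(x)\}.
$$
For fixed $\alpha$ these sets are disjoint, since $f_{j'}\le P_j\le e_j$ for $j'>j$.

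Let $a_j=8^{-j}\min_xP_{j-1}(x)$. It depends only on $M_1,\dots,M_{j-1}$, so we may choose the $M_j$ recursively, as large as we wish, subject to
$$
\Lambda_j\ge2^j\Big(1+\log\frac{32^{j+1}}{a_jb_j}\Big).\tag{8}
$$
Note that $M_j\to\infty$ and $a_{j+1}\le a_j/M_j$.

**Lemma 6.** *If $a_{j+1}<\alpha\le a_j$, then $\mu_0\big(G_j(\alpha)\cup G_{j+1}(\alpha)\big)\ge1-5\cdot2^{-j}$.*

*Labels.* Let $J$ be an infinite set of stages, with integer thresholds $r_j$ satisfying
$$
1\le r_j\le j<r_{j'}\qquad\text{for all } j<j'\text{ in }J.\tag{9}
$$
Say that $x$ is *flagged* at $j\in J$ if $T_j(x)\ge r_j$. The thresholds are distinct, so $\mu_0$-almost every $x$ has finitely many flags. Let $y(x)\in\{0,1\}$ be the parity of their number, and put $y(x)=0$ if the number is infinite.

We consider distributions of the form
$$
\mu=\theta\mu_0+(1-\theta)\mu_1,\qquad\tfrac14\le\theta\le1,\qquad\mu_1\{x:\langle x,\psi_1\rangle\ge4\}=1,\tag{10}
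$$
with $Y=y(X)$ when $X\in Q$. For $x\in Q$, let $w_{k,d}(x)$ be the total weight $\sum_iW_i^{k,d}(x)\mathbf 1_{\{Y_i=y(x)\}}$ of the correct label. A correct decision at $x$ requires $w_{k,d}(x)\ge1/2$. Finally, put
$$
\mathcal G_R(k,d)=\bigcup\big\{G_j(k/\ell):\ j\in J,\ r_j\ge R,\ D_{r_j}\le d\big\}.
$$

**Lemma 7.** *There is a numerical sequence $\zeta_R\to0$ such that, under (9) and (10), for all $\ell$ and $R$,*
$$
\mathbb E\sup_{k\le\ell,\ d\ge1}\int_{\mathcal G_R(k,d)}w_{k,d}\,d\mu_0\le\zeta_R.
$$

### 5.3. The negative results

**Proof of Theorem 4.** Choose each $M_j$ so large that, in addition to (8), $\ell_n\ge M_j$ implies $d_n\ge D_{j+2}$. Let $J$ contain all stages, with $r_j=j$.

Fix $R\ge2$, and let $k\le a_R\ell$ and $d\ge d_n$. Then $a_{j+1}<k/\ell\le a_j$ for some $j\ge R$. It follows that $\ell\ge1/a_j\ge M_{j-1}$, and hence $d\ge D_{j+1}$. So $\mathcal G_R(k,d)$ contains $G_j(k/\ell)\cup G_{j+1}(k/\ell)$. By Lemmas 6 and 7,
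$$
U_{n,R}:=\sup_{d\ge d_n,\ k\le a_R\ell}\int w_{k,d}\,d\mu_0\quad\text{satisfies}\quad\mathbb EU_{n,R}\le\zeta_R+5\cdot2^{-R}.
$$
The rule $\phi_{\ell,p,d}$ is correct at $x\in Q$ only if $\sum_kp_kw_{k,d}(x)\ge1/2$. By Markov's inequality, for all $d\ge d_n$ and all $p$ carried by $\{k\le a_R\ell\}$,
$$
L(\phi_{\ell,p,d})\ge\theta(1-2U_{n,R})_+.\tag{11}
$$

For (i), take $\theta=1$. For each $R$ we eventually have $k_n\le a_R\ell$, and the claim follows from (11) on letting $R\to\infty$.

For (ii), fix $R\ge2$ with $\zeta_R+5\cdot2^{-R}\le1/4$, and take $\theta=1/4$. Place mass $\beta=a_R/10$ at $4\psi_1$, with label 1, and mass $3/4-\beta$ at $5\psi_1$, with label 0. With probability tending to one, at most $2\beta\ell$ training points fall on the first atom and at least $3\ell/5$ on the second.

On this event, if $k>a_R\ell$, the query $4\psi_1$ gives weight at least $3/5$ to the second atom, in every dimension. The error is then at least $\beta$. Combining this with (11), the infimum in (ii) is at least $\beta(1-2U_{n,R})_+$ on the event. The lower limit of its expectation is therefore at least $\beta/2$. □

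**Proof of Theorem 5.** Fix any $M_j$ satisfying (8). In (10), take $\theta=1/2$ and let $\mu_1$ give mass $2^{1-i}$ to $x_i=4\psi_1+\psi_i/i$, for $i\ge2$. Suppose that a label-free selection is consistent for every noiseless labeling. We use repeatedly that its law does not depend on the labeling.

First, $\hat d\to\infty$ in probability. To see this, fix $d$ and give label 1 to $x_{d+1}$ only. If $\hat d\le d$, the classifier takes the same value at $x_{d+1}$ and $x_{d+2}$, so its error is at least $\mu\{x_{d+2}\}$. Hence $\mathbb P\{\hat d\le d\}\to0$.

Second, $\hat k/\ell\to0$ in probability. Fix $\varepsilon>0$ and give label 1 only to one atom $x_i$ of mass less than $\varepsilon/4$. With probability tending to one, fewer than $\varepsilon\ell/2$ training labels equal 1. In that case every rule with $k\ge\varepsilon\ell$ misclassifies $x_i$. Hence $\mathbb P\{\hat k\ge\varepsilon\ell\}\to0$.

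Now suppose that $\mathbb P\{k_n\le\hat k\le Ck_n\}\ge2c>0$ along an infinite set of $n$, to which we restrict attention. Then $k_n/\ell\to0$. Since $a_{j+1}/a_j\to0$, the interval $[k_n/\ell,Ck_n/\ell]$ is eventually covered by two of the intervals $(a_{j+1},a_j]$. So there are $j_n\to\infty$ with $\mathbb P\{a_{j_n+1}<\hat k/\ell\le a_{j_n}\}\ge c$. By Lemma 6, for large $n$ there is $i_n\in\{j_n,j_n+1\}$ such that
$$
\mathbb E\,\mu_0\big(G_{i_n}(\hat k/\ell)\big)\ge c/3.
$$

Put $R_1=1$. Given $R_t$, choose $n_t$ beyond all earlier choices, and so large that $i_{n_t}\ge R_t$ and $\mathbb P\{\hat d<D_{R_t}\}\le1/t$ at sample size $n_t$. Then put $R_{t+1}=i_{n_t}+1$. The stages $J=\{i_{n_t}:t\ge1\}$, with thresholds $R_t$, satisfy (9). Use the resulting labels on $Q$, and label 0 elsewhere.

At $n=n_t$, the set $\mathcal G_{R_t}(\hat k,\hat d)$ contains $G_{i_n}(\hat k/\ell)$ whenever $\hat d\ge D_{R_t}$. By Lemma 7 and Markov's inequality,
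$$
\mathbb EL(\phi_{\ell,\hat k,\hat d})\ge\frac12\Big(\frac c3-\frac1t-2\zeta_{R_t}\Big).
$$
The right side tends to $c/6$, a contradiction. □

**Proof of Lemma 6.** The sum of $1/s$ over the positive integers in an interval $[u,Cu]$ is at most $1+\log C$. By (8),
$$
\mu_0\{u\le S_j\le Cu\}\le2^{-j}\qquad\text{for }u>0,\quad 1\le C\le32^{j+1}/(a_jb_j).\tag{12}
$$
Let $s_0$ be the least $s$ with $\mu_0\{S_j>s\}<2^{-j}$. The inequality $f_j\ge2^{-j}P_{j-1}$ fails only when $S_j\ge s_0$, which has probability at most $1/\Lambda_j+2^{-j}\le2^{1-j}$. Apply this at stages $j$ and $j+1$, and apply (12) at stage $j+1$. Outside a set of mass at most $4\cdot2^{-j}$, we obtain
$$
f_j\ge2^{-j}P_{j-1},\qquad f_{j+1}\ge2^{-j-1}P_j,\qquad S_{j+1}\ge4^{j+1}/a_{j+1}.
$$
At such points, $4^{-j}f_j\ge a_j\ge\alpha$ and $4^{j+1}e_{j+1}\le4^{j+1}/S_{j+1}\le a_{j+1}<\alpha$. If such a point belongs to neither $G_j(\alpha)$ nor $G_{j+1}(\alpha)$, then, since $P_j\ge b_je_j$,
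$$
8^{-j-1}b_je_j\le4^{-j-1}f_{j+1}<\alpha<4^je_j.
$$
Now $e_j=P_{j-1}/(S_j\Lambda_j)$. Given the stages before $j$, the last display therefore confines $S_j$ to an interval of the kind in (12). This accounts for a further mass of at most $2^{-j}$. □

**Proof of Lemma 7.** Take $\zeta_R=1$ for $R<256$, and assume $R\ge256$. The points flagged at some $j\in J$ with $r_j\ge R$ have mass at most $2^{1-R}$. Fix any other point $x\in Q$.

Fix $k$ and put $\alpha=k/\ell$. Suppose that $x\in G_j(\alpha)$ for some $j\in J$ with $r_j\ge R$. There is at most one such $j$. Divide the dimensions $d\ge D_{r_j}$ into classes indexed by $r=r_j,\dots,j$. Class $r<j$ is $\{D_r\le d<D_{r+1}\}$, and class $j$ is $\{d\ge D_j\}$. Truncating a stage $j$ vector at a dimension in class $r$ retains all of blocks $1,\dots,r$, and leaves nothing nonzero beyond block $r+1$. Fix $r$.

Let $E$ be the set of $x'\in Q$ that agree with $x$ before stage $j$. Write $s,T,A_i,v,z$ for the stage $j$ variables of $x$, and use primes for those of $x'$. Since $x$ is not flagged at $j$, we have $T<r$. Let $E_t=\{x'\in E:s<s'\le t\}$.

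As $t$ grows, $\mu_0(E_t)$ increases in steps of at most $e_j(x)\le\alpha$, and it ends at $f_j(x)\ge4^j\alpha\ge r2^{r+1}\alpha$. We can therefore fix $t>s$ with
$$
r2^{r+1}\alpha\le\mu_0(E_t)\le r2^{r+2}\alpha.\tag{13}
$$
Define
$$
\begin{aligned}
I&=\{x'\in E_t:T'\ge r+1\},\\
O&=\{x'\in E:s'=s\}\cup\{x'\in E_t:\ T'\ge r,\ \text{or }A'_r=A_r,\ \text{or }A'_{r+1}=A_{r+1}\}.
\end{aligned}
$$

*Step 1: distances.* We claim that, in every dimension of class $r$, each point of $I$ is strictly closer to $x$ than each point of the support of $\mu$ outside $O$. For points outside $E$, this follows from (7) and (10). Within $E$, by (7), it suffices to compare the values of
$$
\Phi=\|z-z'\|_d^2-\|z\|_d^2=\rho^{-2s'}\|v'\|_d^2-2\rho^{-s-s'}\langle v,v'\rangle_d,
$$
where $\rho=\rho_j\ge16$. Put $\tau=\rho^{-s-t}$, and recall that $|\langle v,v'\rangle_d|\le\rho/16$.

If $x'\in I$, the truncation of $v'$ is $v_1'\psi_1$. Hence
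$$
\Phi\le\rho^{-s-s'}(1/\rho-1/2)\le-\tau/4.
$$
If $x'\in E\setminus O$, there are three cases.

- If $s'<s$, then $\Phi\ge\rho^{-2s'}(1/4-1/8)>0$.
- If $s'>t$, then $\Phi\ge-2\rho^{-s-t-1}\rho/16=-\tau/8$.
- If $s<s'\le t$, then $T'<r$, $A_r'\ne A_r$ and $A_{r+1}'\ne A_{r+1}$. Block $r$ contributes $-c_r^2$ to the inner product, and the retained part of block $r+1$ contributes at most zero. Thus $\langle v,v'\rangle_d\le1+\sum_{i<r}4^ic_i^2-c_r^2=0$, and $\Phi\ge0$.

In each case $\Phi>-\tau/4$, which proves the claim.

*Step 2: masses.* By (13), $\mu_0(I)=2^{-r-1}\mu_0(E_t)\ge r\alpha$. Let $O^*=\{x'\in O:y(x')=y(x)\}$.

A point of $E$ with $T'\ge r$ has the same flags as $x$ before stage $j$, and is flagged at $j$. The point $x$ has no flag at $j$ or later. So their labels differ unless $x'$ has a flag after stage $j$. By (9), the latter event has probability at most $2^{-j}\le2^{-r}$, and it is independent of the first $j$ stages. Therefore
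$$
\mu_0(O^*)\le e_j(x)+\mu_0(E_t)\big(2^{-r}2^{-r}+4^{-r}+4^{-r-1}\big)\le13r2^{-r}\alpha,
$$
where we used $e_j(x)\le4^{-j}\alpha$ and (13).

*Step 3: sampling.* The number of training points in $I$ is binomial with mean at least $rk/4$. The number in $O^*$ is binomial with mean at most $13r2^{-r}k$. By (e), the first is at least $k$ and the second is at most $k/\sqrt r$, except with probability at most
$$
e^{-rk/32}+\big(13e\,r^{3/2}2^{-r}\big)^{k/\sqrt r}\le2e^{-k\sqrt r/2},
$$
since $r\ge256$. When both bounds hold, Step 1 shows that all points with positive weight lie in $O$. Each weight is at most $1/k$, so $w_{k,d}(x)\le r^{-1/2}$ for every $d$ in class $r$.

A union bound over $k$ and $r$ gives
$$
\mathbb E\sup_{k,d}\ w_{k,d}(x)\,\mathbf 1_{\mathcal G_R(k,d)}(x)\le R^{-1/2}+\sum_{r\ge R}\sum_{k\ge1}2e^{-k\sqrt r/2}.
$$
Integrate in $x$ and add $2^{1-R}$ for the points set aside at the start. The resulting bound $\zeta_R$ depends only on $R$ and tends to zero. □
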